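# THE LIMITS OF UNIFORMIZATION IN DYNAMIC PROGRAMMING WITH STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lippman approximates a continuous time Markov decision problem whose jump rates are at most $\Lambda$ by semi-Markov problems with transition rate $\Lambda_N\nearrow\infty$. He shows that structure present in the approximations passes to the limit. We determine how far this can be reversed.

We give a model of two queues with infinite buffers in which the continuous time problem preserves directional convexity and no approximating problem does. For a finite state space and a full-dimensional polyhedral cone containing the constants, we find the least ratio $\Lambda_N/\Lambda$ that recovers the structure in every model whose continuous time problem preserves it. The ratio 2 suffices for monotonicity, for convexity in one queue, and for multimodularity in two. For convexity in $d\ge2$ queues, the required ratio tends, as the buffers grow, to a limit that is doubly exponential in $d$. For multimodularity in ten or more queues, it tends to infinity with the buffer size. The models in the lower bounds may have long jumps.

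## I. INTRODUCTION

In [10], Lippman obtained a continuous time problem $\mathcal P$ as the limit of semi-Markov problems whose decision epochs occur at rate $\Lambda_N\nearrow\infty$. A property such as convexity can then be proved by induction in the approximating problems and carried to $\mathcal P$. This device, together with its predecessor [9], has become the usual way to establish the structure of optimal queueing policies; see Koole [8].

We ask whether the method can miss structure. Suppose that $\mathcal P$ turns every terminal reward having a given property into a return function having that property. Must the induction succeed at some rate, and how large must that rate be?

With infinitely many states, no rate need suffice. We give a model of two queues whose continuous time return function is directionally convex for every directionally convex terminal reward. For the terminal reward $xy$, every approximating problem loses supermodularity.

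With finitely many states and finitely many linear inequalities, some rate always suffices. When the inequalities define a full-dimensional cone, we show that the worst case ratio $\Lambda_N/\Lambda$ is exactly $1+H$, where $H$ is a geometric constant of the cone. For queues with buffers of size $n$, this gives the following values.

| Structure | Required ratio $\Lambda_N/\Lambda$ |
|---|---|
| Monotone; convex in one queue; multimodular in two queues | at most 2 |
| Convex in two queues | at most 4, with limit 4 as $n\to\infty$ |
| Convex in three queues | at most 14, with limit 14 |
| Convex in $d$ queues | bounded in $n$, with limit $2^{2^{d+O(1)}}$ |
| Multimodular in $d\ge10$ queues | tends to infinity with $n$ |

The models that attain the lower bounds use long jumps and nonzero terminal rewards. We claim no such bounds for networks in which customers move one at a time. Multimodularity for $3\le d\le9$ is left open.

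The closest earlier work concerns linear systems. Keilson and Kester [6] and Massey [11] relate the monotonicity of an uncontrolled chain to that of its uniformization. Schneider and Vidyasagar [14] show that a linear flow preserves a proper polyhedral cone exactly when its short Euler steps do. Horváth, Song and Terlaky [4] compute the largest such step for a given linear system and polyhedron. Our constant $H$ is an error bound of Hoffman's type [3], and the upper bound in Theorem 2 combines it with the classical tangency condition for invariant sets. To our knowledge, the matching lower bound, its evaluation for several queues, and the countable state example are new.

Section II gives the notation. Section III determines the required rate, and Section IV contains the countable state example. The entries of the table are established in Section V.

## II. NOTATION AND PROBLEM DEFINITION

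A *model* consists of a finite or countable state space $S$, finitely many actions in each state, reward rates $r(i,a)$, transition rates $q(j|i,a)$, and a discount rate $\alpha\ge0$.

**Assumption 1.** The rates $-q(i|i,a)$ are at most $\Lambda$.

We choose the unit of time so that $\Lambda=1$. Then $p(j|i,a)=q(j|i,a)+1\{j=i\}$ is a transition probability.

**Assumption 2.** For a given weight $\omega\ge1$ on $S$, both $|r(i,a)|$ and $\sum_jp(j|i,a)\omega(j)$ are bounded by a constant times $\omega(i)$.

Lippman's assumptions imply these, with a polynomial weight. Let $\mathcal B$ be the Banach space with norm $\sup|g|/\omega$, and set

$$Ug(i)=\max_a\Big\{r(i,a)+\sum_jp(j|i,a)g(j)\Big\}.$$

The map $U$ is Lipschitz on $\mathcal B$. Write $\operatorname{sp}(g)=\sup g-\inf g$. Since $U$ is monotone and commutes with adding constants, $\operatorname{sp}(Uf-Ug)\le\operatorname{sp}(f-g)$.

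The return function of problem $\mathcal P$, with terminal reward $f\in\mathcal B$ and $t$ time units remaining, is the solution of the optimality equation (see [10, Corollary 6])

$$\dot V_t=UV_t-(1+\alpha)V_t,\qquad V_0=f. \tag{1}$$

The approximating problem $\mathcal P_L$ has transition rate $L=\Lambda_N/\Lambda\ge1$ and return functions

$$V_{n+1,L}=\frac{UV_{n,L}+(L-1)V_{n,L}}{\alpha+L},\qquad V_{0,L}=f. \tag{2}$$

A *test* is a functional $\ell(g)=\mu g-\nu g$, where $\mu$ and $\nu$ are probability vectors with finite disjoint supports. Thus $|\ell(g)|\le\operatorname{sp}(g)$. A family of tests defines the *structure*

$$K=\{g\in\mathcal B:\ell(g)\ge0\text{ for every test }\ell\}.$$

We say that $\mathcal P$, or $\mathcal P_L$, *preserves* $K$ if all its return functions lie in $K$ whenever $f\in K$. For $\mathcal P_L$ this is the usual induction step:

$$Ug+(L-1)g\in K\quad\text{for all }g\in K. \tag{3}$$

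Let $\kappa(K)$ be the infimum of those $L\ge1$ such that $\mathcal P_L$ preserves $K$ in every model on $S$ in which $\mathcal P$ does.

For each test, define

$$D_\ell(f)=\inf\{\operatorname{sp}(f-g):g\in K,\ \ell(g)=0\},\qquad H_\ell=\sup_{f\in K,\ \ell(f)>0}\frac{D_\ell(f)}{\ell(f)},$$

with $H_\ell=0$ if there is no such $f$. Thus $H_\ell$ measures how far a function must be moved within $K$ to remove one unit of slack from $\ell$.

Call $\ell$ *essential* if some $b\in K$ has $\ell(b)=0$ and is positive on every other test. When $S$ is finite, every full-dimensional polyhedral cone containing the constants is described by essential tests, one for each facet.

## III. TRANSITION RATE RESULTS

The first part of the following lemma is Lippman's principle. The second is the tangency condition.

**LEMMA 1.** If some $\mathcal P_L$ preserves $K$, then so does $\mathcal P$. If $\mathcal P$ preserves $K$, then $\ell(Ug)\ge0$ whenever $g\in K$ and $\ell(g)=0$.

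*Proof:* Write (1) as

$$V_t=e^{-(\alpha+L)t}f+\int_0^te^{-(\alpha+L)(t-s)}\,[UV_s+(L-1)V_s]\,ds.$$

By (3), the Picard iterates starting from $f$ remain in the closed convex cone $K$. For the second assertion, take $V_0=g$ and differentiate $\ell(V_t)\ge0$ at $t=0$. Q.E.D.

**THEOREM 2.** For every structure, $\kappa(K)\le1+\sup_\ell H_\ell$.

*Proof:* Suppose that $\mathcal P$ preserves $K$. Let $f,g\in K$ with $\ell(g)=0$. By Lemma 1,

$$\ell(Uf)\ge\ell(Ug)-\operatorname{sp}(Uf-Ug)\ge-\operatorname{sp}(f-g).$$

Hence $\ell(Uf)\ge-D_\ell(f)$, and (3) holds once $L-1\ge\sup_\ell H_\ell$. Q.E.D.

Two actions are enough to attain this bound.

**THEOREM 3.** Let $S$ and the family of tests be finite, and let $\ell$ be essential. Then $1\le H_\ell<\infty$. For each $L$ with $1\le L<1+H_\ell$, there is a model with two actions per state in which $\mathcal P$ preserves $K$ and $\mathcal P_L$ does not. In particular, if all tests are essential, then

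$$\kappa(K)=1+\max_\ell H_\ell.$$

*Proof:* Write $\ell=\mu-\nu$, let $\chi$ be the indicator of the support of $\mu$, and take $b$ as in the definition of essential. For large $M$, the functions $Mb\pm\chi$ are nonnegative on all other tests and give $\ell$ the values $\pm1$. Adding $\ell(f)(Mb-\chi)$ to $f\in K$ shows that $H_\ell<\infty$. Taking $f=Mb+\chi$ and using $\ell\le D_\ell$ shows that $H_\ell\ge1$.

Choose $f\in K$ with $D:=D_\ell(f)>(L-1)\ell(f)$. The function $D_\ell$ is sublinear on $\mathbb R^S$. By the Hahn–Banach theorem, there is a linear functional $m\le D_\ell$ with $m(f)=D$. Since $m\le\operatorname{sp}$, it vanishes on constants and its positive part has mass at most one. We may therefore write $m=\rho-\sigma$ for two probability vectors $\rho$ and $\sigma$. Scale $b$ so that $\ell'(b)\ge D$ for every test $\ell'\ne\ell$.

In state $i$, let the first action have reward rate $b(i)$ and transition probability $\sigma$. Let the second have reward rate $b(i)-D\chi(i)$ and transition probability $\rho$. Then

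$$Ug=b+\max\{\sigma g,\rho g\}-\min\{D,m(g)^+\}\,\chi.$$

Thus $\ell'(Ug)\ge0$ for all $\ell'\ne\ell$. For $g\in K$,

$$\ell(Ug)=-\min\{D,m(g)^+\}\ge-D_\ell(g)\ge-H_\ell\,\ell(g).$$

So (3) holds at rate $1+H_\ell$, and $\mathcal P$ preserves $K$ by Lemma 1. At rate $L$, however, $\ell(Uf)+(L-1)\ell(f)=-D+(L-1)\ell(f)<0$. Q.E.D.

**REMARK.** The constants $H_\ell$ are the same for $K$ and $-K$. Theorems 2 and 3 therefore apply equally to cost minimization.

## IV. INFINITE STATE RESULTS

Let $S=\{0,1,\dots\}^2$, and let $K$ be the *directionally convex* functions, defined by

$$\Delta_1^2g\ge0,\qquad\Delta_2^2g\ge0,\qquad\Delta_1\Delta_2g\ge0.$$

Here $\Delta_i$ is the forward difference in coordinate $i$. The last inequality is supermodularity. Take $\omega=(1+x+y)^3$.

**THEOREM 4.** There is a model with at most four actions per state in which $\mathcal P$ preserves $K$ and no $\mathcal P_L$ does. Moreover, with terminal reward $xy\in K$, the function $V_{n,L}$ fails to be supermodular for every $L>1$ and every $n\ge1$.

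*Proof:* For $k\ge0$, define two probability vectors:

- $\rho_k$ is uniform on $(k^2,k^2)$ and $(k^2+1,k^2+1)$;
- $\sigma_k$ is uniform on $(k^2+k,k^2)$ and $(k^2+1-k,k^2+1)$.

Both have mean $(t_k,t_k)$, where $t_k=k^2+\frac12$. Put $c(k^2,k^2)=0$ for $k\ge1$, and $c(i,j)=\min(i,j)+1$ otherwise. Let

$$b(x,y)=x^3+y^3+\sum_{i<x,\ j<y}c(i,j).$$

Then $\Delta_1\Delta_2b=c$. The second difference of $b$ along a row, centered at $x\ge1$, is at least $6x-x=5x$. The same holds along columns.

Let $\theta_k(x)$ be the weights for linear interpolation at the nodes $0,1,4,9,\dots$, and let $\chi_k$ be the indicator of the state $(k^2,k^2)$. Define the model by

$$Ug(x,y)=b(x,y)+\sum_k\theta_k(x)\max\{\sigma_kg,\ \rho_kg-\tfrac k2\chi_k(x,y)\}.$$

At most two weights are nonzero, so four actions suffice. Assumption 2 holds because the coordinates after a jump are $O(1+x)$.

Let $G(x)$ interpolate the numbers $\max\{\sigma_kg,\rho_kg\}$ linearly at the nodes $k^2$. Then

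$$Ug=b+G-\sum_{k\ge1}\varphi_k(g)\chi_k,\qquad\varphi_k(g)=\min\{\tfrac k2,(\rho_kg-\sigma_kg)^+\}. \tag{4}$$

We first show that $G$ is convex when $g\in K$. The function $\gamma(i)=g(i,i)$ is convex, since its second difference is a sum of two pure and two mixed differences of $g$. Extend $\gamma$ linearly between integers.

For $k\ge1$, both $\sigma_k$ and $\rho_k$ are supported in $J\times J$, where $J=[(k-1)^2+1,(k+1)^2]$. By convexity in each variable, spreading either measure to the four corners of $J\times J$, with the mean preserved, does not decrease the expectation of $g$. The two off-diagonal corners receive equal mass. By supermodularity, moving that mass to the diagonal corners does not decrease the expectation either.

Thus $G(k^2)$ is at most the value at $t_k$ of the chord of $\gamma$ over $J$. That chord lies below the chord over $[t_{k-1},t_{k+1}]$, whose end values are $\rho_{k\pm1}g\le G((k\pm1)^2)$. This proves that $G$ is convex.

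Write $M_k(g)=\Delta_1\Delta_2g(k^2,k^2)$ for $k\ge1$. Subtracting $\varphi_k\chi_k$ lowers the following differences, each by at most $k/2$:

- the pure second differences along row or column $k^2$ that are centered next to $(k^2,k^2)$;
- the mixed difference at $(k^2-1,k^2-1)$;
- the mixed difference $M_k$.

No difference is lowered for two values of $k$, and $b$ supplies at least $k/2$ in the first two cases. Hence, for $g\in K$, the function $Ug$ satisfies every inequality of $K$ except possibly $M_k\ge0$. For every $g\in\mathcal B$,

$$M_k(Ug)=-\varphi_k(g). \tag{5}$$

For $g\in K$, convexity along the rows $k^2$ and $k^2+1$ gives

$$\rho_kg-\sigma_kg\le\tfrac k2\,[\Delta_1g(k^2,k^2+1)-\Delta_1g(k^2,k^2)]=\tfrac k2M_k(g). \tag{6}$$

Let $U^{(m)}$ be obtained by deleting the terms $k>m$ from the sum in (4). By (5) and (6), $U^{(m)}$ satisfies (3) with $L=1+m/2$. Its continuous time problem therefore preserves $K$. Also $\|U^{(m)}g-Ug\|\to0$ uniformly in $g$. By Gronwall's inequality, the corresponding solutions of (1) converge to $V_t$. Thus $\mathcal P$ preserves $K$.

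Finally, $f=xy$ gives equality in (6), with $M_k(f)=1$. Hence

$$(\alpha+L)M_k(V_{1,L})=L-1-k/2,$$

which is negative for large $k$. If $L>1$, then (2) and (5) keep $M_k(V_{n,L})$ negative for all $n\ge1$. Q.E.D.

**REMARK.** The example can be made to satisfy Assumptions 1–3 of [10] as stated there. Add a jump to the origin at rate 1 from every state, and number the states in order of increasing $\max(x,y)$. The rewards are then $O((i\vee1)^2)$. A jump from a state $i\ne0$ reaches 0 with probability at least $\frac12$, and otherwise reaches an index at most $(1+o(1))i$. This gives Lippman's moment condition. Up to additive constants, the change replaces $\alpha$ by $\alpha+1$ in (1) and $L-1$ by $L-2$ in (2). The conclusions therefore hold for every rate above the new bound $\Lambda=2$.

## V. APPLICATIONS

We now evaluate $\kappa$ for standard structures. Following Hajek [2], let $c_0,\dots,c_d$ be the vectors $-e_1,\ e_1-e_2,\ \dots,\ e_{d-1}-e_d,\ e_d$. A function on $S\subseteq\mathbb Z^d$ is *multimodular* if

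$$g(y+c_i)+g(y+c_j)-g(y)-g(y+c_i+c_j)\ge0,\qquad i\ne j, \tag{7}$$

whenever the four points lie in $S$. The corresponding test is half the left side.

### EXAMPLE 1. Structures for Which Doubling the Rate Suffices

**THEOREM 5.** We have $\kappa(K)\le2$ for each of the following structures, with $S$ finite or infinite:

(i) the nondecreasing functions on a partially ordered set;

(ii) the convex functions on an integer interval;

(iii) the multimodular functions on a product of two integer intervals.

By Theorem 3, no finite structure with an essential test does better. The proof of (iii) uses the balancing of edge weights familiar from the honeycombs of Knutson and Tao [7].

*Proof:* In each case we show that $H_\ell\le1$.

(i) For the test $g(j)-g(i)$, subtract from $f$ its truncation to the interval $[f(i),f(j)]$.

(ii) For the test $\frac12[g(x-1)+g(x+1)]-g(x)$, raise $f(x)$ by $\ell(f)$.

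(iii) Triangulate $S$ by joining each $v$ to its neighbors $v+d_k$. In cyclic order, these directions are $d_0=(1,0)$, $d_1=(0,1)$, $d_2=(-1,1)$, and $d_{k+3}=-d_k$. The inequalities (7) correspond to the inner edges $e$. Let $w(e)\ge0$ be the sum of $f$ at the two vertices opposite $e$, minus its sum at the ends of $e$.

At an interior vertex $v$, let $w_k$ be the weight of the edge in direction $d_k$. Direct substitution gives

$$w_k-w_{k+3}=(-1)^k\tau(v),\qquad\tau(v)=-\sum_{k=0}^5(-1)^kf(v+d_k).$$

Let $e^*$ be the edge of the given test, with $w(e^*)>0$. After a cyclic relabeling, it is parallel to $d_0$.

Orient the inner edges parallel to $d_0$ and $d_1$ in those directions. Their weights form a flow, since $w_0+w_1=w_3+w_4$. At $v$, send the amounts $\min(w_0,w_3)$ and $\min(w_1,w_4)$ straight through, and let the remaining amount $|\tau(v)|$ turn. Extend $e^*$ in both directions to a random path $\Pi$ by following these proportions, stopping at the boundary. Induction on the distance from $e^*$ gives

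$$w(e^*)\Pr(e\in\Pi)\le w(e),\qquad w(e^*)\Pr(\Pi\text{ turns at }v)\le|\tau(v)|. \tag{8}$$

Consider the edge weights of the indicator of the vertices of $\Pi$. Only consecutive vertices of $\Pi$ are adjacent, so edges of $\Pi$ have weight $-2$. Any other edge has nonnegative weight unless it has an end on $\Pi$ at which it is not cyclically next to an edge of $\Pi$. Such an *exceptional* edge has weight at least $-1$.

No edge is exceptional at a vertex where $\Pi$ goes straight. Nor is one exceptional at a boundary vertex, where there are at most two inner edges and they are consecutive. At a turn, the only exceptional edge has direction $d_2$ if $\tau(v)>0$, and $d_5$ if $\tau(v)<0$. In either case its weight under $f$ is at least $|\tau(v)|$.

Now put $g(v)=f(v)+\frac12w(e^*)\Pr(v\in\Pi)$. By (8), an edge parallel to $d_0$ or $d_1$ loses at most its weight, and $e^*$ loses exactly its weight. An edge parallel to $d_2$ loses at most half its weight at each end. Thus $g\in K$, $\ell(g)=0$, and $\operatorname{sp}(g-f)\le\frac12w(e^*)=\ell(f)$. Q.E.D.

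### EXAMPLE 2. Convexity in Several Queues

Let $K_n$ consist of the restrictions to $S=\{0,\dots,n\}^d$ of convex functions on $\mathbb R^d$.

A *one-point simplex* is a lattice simplex whose only integer points are its vertices $v_i$ and one relative interior point $x=\sum\beta_iv_i$. Let $h_d$ be the largest value of $1/\beta_i$ over one-point simplices of dimension at most $d$.

**THEOREM 6.** For every $n$, $\kappa(K_n)\le1+h_d$. If $d\ge2$, then $\kappa(K_n)\to1+h_d$ as $n\to\infty$.

Published results give the size of $h_d$. In a one-point triangle, $x$ is the centroid. In a one-point tetrahedron, the $\beta_i$ are proportional to one of

$$(1,1,1,1),\ (1,1,1,2),\ (1,1,2,3),\ (1,2,3,5),\ (1,3,4,5),\ (2,3,5,7),\ (3,4,5,7);$$

see Reznick [13]. So $h_2=3$ and $h_3=13$.

In general, let $s_1=2$ and $s_{k+1}=1+s_1\cdots s_k$. Averkov, Krümpelmann and Nill [1, Theorem 2.1] prove that $\beta_i\ge1/(s_{d+1}-1)$. Kasprzyk [5, Lemma 3.7] gives, for $d\ge2$, a one-point simplex with a coordinate $1/s_d$. Hence

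$$2^{2^{d-2}}\le s_d\le h_d<s_{d+1}\le2^{2^d}.$$

*Proof:* We first show that $K_n$ is described by the tests $\ell(g)=\sum\beta_ig(v_i)-g(x)$ of the one-point simplices in $S$.

Suppose that $g$ passes these tests but is not in $K_n$. By Carathéodory's theorem, $g$ exceeds its affine interpolant $\lambda$ at an integer point of some lattice simplex. Take such a simplex with the fewest integer points, and let $x$ maximize $g-\lambda$ on them. If there were another nonvertex integer point $z$, then $x$ would lie in a smaller simplex obtained by replacing a vertex by $z$. Minimality would give $(g-\lambda)(x)\le\theta\,(g-\lambda)(z)$ with $0\le\theta<1$, which is impossible. So the smallest face containing $x$ is a one-point simplex, and $g$ fails its test, a contradiction.

Each of these tests is essential. If $\ell$ belongs to the simplex $\Sigma$, take

$$b(y)=|y|^2+\ell(|\cdot|^2)\,1\{y=x\}+M\operatorname{dist}(y,\Sigma).$$

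Then $\ell(b)=0$, and tests whose interior point is not $x$ are positive on $b$. Any other test with interior point $x$ has a vertex outside $\Sigma$, so it is positive for large $M$.

For the upper bound, let $f\in K_n$, and let the affine function $\lambda$ support $f$ at $x$. Then

$$0\le(f-\lambda)(v_i)\le\ell(f)/\beta_i\le h_d\,\ell(f).$$

The convex function $g=\max\{f,\lambda+h_d\ell(f)\}$ therefore has $\ell(g)=0$ and $0\le g-f\le h_d\ell(f)$. So $H_\ell\le h_d$.

For the lower bound, take a one-point simplex with $\beta_0=1/h_d$, and put the origin at $v_0$. Choose a primitive integer vector $a$ with $a\cdot v_i<0$ for all $i\ne0$. Since $d\ge2$, there are distinct such vectors whose directions converge inside this open cone. Hence $t=-a\cdot x$ can be made arbitrarily large.

The hyperplane $a\cdot y=-1$ contains $x/t$ and is the convex hull of its integer points. Let $\sigma$ be a finitely supported probability vector on those points with mean $x/t$. Let $\rho$ put mass $1-1/t$ at $0$ and mass $1/t$ at $x$. For large $n$, a translate of $S$ contains the simplex and both supports.

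Take $f(y)=(a\cdot y+1)^+$. Then $\ell(f)=\beta_0$ and $\rho f-\sigma f=1-1/t$. If $g\in K_n$ and $\ell(g)=0$, an affine function supporting $g$ at $x$ agrees with $g$ at every $v_i$. Therefore $\rho g\le\sigma g$, and $\operatorname{sp}(f-g)\ge1-1/t$. Thus $H_\ell\ge(1-1/t)h_d$, and Theorem 3 applies. Q.E.D.

### EXAMPLE 3. Multimodularity in Ten Queues

For convexity, Theorem 6 gives a rate that does not depend on the buffer size. For multimodularity in enough queues, there is no such rate.

**THEOREM 7.** Fix $d\ge10$, and let $K_n$ be the multimodular functions on $\{0,\dots,n\}^d$. Then $\kappa(K_n)\to\infty$ as $n\to\infty$.

Make a unimodular change of variables so that $c_i=e_i$ for $i\ge1$ and $c_0=-(1,\dots,1)$. For large $n$, the state space then contains a translate of any given box.

We use the following standard fact [2, 12]. On $\mathbb Z^d$ or on a box, (7) holds exactly when $g$ has a convex piecewise linear interpolant on the triangulation cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$. The inequalities (7) express convexity across the walls of this triangulation.

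The quadratic $Q(y)=\frac12\sum_iy_i^2+\frac12\sum_{i<j}(y_i-y_j)^2$ makes every left side in (7) equal to 1. The pair $\{y+c_i,y+c_j\}$ determines its test. Lowering $Q$ by $\frac12$ at these two points shows that the test is essential.

Suppose that Theorem 7 is false. By Theorem 3, there is then a number $H$ such that, for arbitrarily large $n$, every test has $H_\ell<H$. We show in Lemma 8 that this permits a bounded and consistent perturbation of all submodular set functions at once. Lemma 9 and a counting argument then give a contradiction.

Let $I=\{1,\dots,d-4\}$, and let $\mathcal G$ be the submodular functions on subsets of $I$ that vanish at $\emptyset$. Write $G(i|X)=G(X+i)-G(X)$. Write $G\succeq G'$ if $G(i|X)\ge G'(i|X)$ for all $X$ and all $i\notin X$. Let $G_0(X)=1\{X\text{ meets }\{1,2\}\}$.

Put $E=\{-\infty,0,1,\infty\}^I$ and $o=(0,0,-\infty,\dots,-\infty)$. For $x\in E$, let $x^+=\{k:x_k>0\}$.

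**LEMMA 8.** Under the above supposition, there are functions $u_G:E\to[0,H]$, $G\in\mathcal G$, with the following properties. Here $\delta_i(G,x)=u_G(x+e_i)-u_G(x)$ is defined when $x_i=0$.

(a) If $G\succeq G'$, $x\le x'$, $x_i=x_i'=0$, and $G(i|x^+)=G'(i|x'^+)$, then $\delta_i(G,x)\ge\delta_i(G',x')$.

(b) If no coordinate of $x$ is 1, then $\delta_i(G,x)\le0$ whenever $x_i=0$. Moreover, $u_G(x)$ is unchanged when all zeros of $x$ are replaced by ones.

(c) $\delta_1(G_0,o)+\delta_2(G_0,o)=-1$.

*Proof:* By compactness of $[0,H]^{\mathcal G\times E}$, it suffices to meet these conditions, with arbitrarily small error, for a finite list $G_0,\dots,G_m$. We store the list in one multimodular function, using the last four coordinates as an address.

Label some points of $\mathbb Z^3$ as follows, where $0\le s,t\le m$ and $0\le k\le2m$:

- $(k,2s,0)$ has label $G_s$;
- $(2t,k,2)$ has label $G_t$;
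- $(2t,2s,1)$ has label $G_t$ if $G_s\succeq G_t$.

Whenever two adjacent points are labeled, the label of the lower one is $\succeq$ the label of the upper one.

For $z\in\mathbb Z^4$, let $|z|$ denote the sum of its coordinates. Let $\Gamma_s$ be the set of $z$ with $|z|\in\{0,1\}$ whose first three coordinates have label $G_s$, and put $G^z=G_s$ there. For all remaining $z$, put $G^z(X)=C|X|$ if $|z|\le0$, and $G^z(X)=-C|X|$ if $|z|\ge1$. Here $C$ bounds all the numbers $|G_s(i|X)|$.

By construction, $G^z\succeq G^{z+e_k}$ for all $z$ and $k$. Each $\Gamma_s$ is finite and connected. If $G_s\succeq G_t$, then some $z\in\Gamma_s$ has $z+e_3\in\Gamma_t$.

On $\mathbb Z^I\times\mathbb Z^4$, define

$$F(x,z)=G^z(\{i:x_i\ge1\})+MQ(z)+M\sum_{i\in I}x_i(x_i-1).$$

For two directions in $I$, (7) follows from submodularity. For one direction in $I$ and one address direction, it follows from $G^z\succeq G^{z+e_k}$. For every other pair, the last two terms contribute at least $M$, while the first term is bounded. So $F$ is multimodular for large $M$.

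Let $\bar F$ be its interpolant. For an integer $R\ge2$, put $f(y)=2R\,\bar F(y/2R)$. The triangulation refines its own dilation by $2R$, so $f$ is multimodular on $\mathbb Z^d$. For $x\in\{0,\dots,2R\}^I$,

$$f(x,2Rz)=2RMQ(z)+\sum_{t=1}^{2R}G^z(\{i:x_i\ge t\}). \tag{9}$$

Identify the symbols $-\infty,0,1,\infty$ with the integers $0,R,R+1,2R$. For $x\in E$, the increment of (9) from $x$ to $x+e_i$ is then $G^z(i|x^+)$.

Choose $z_s\in\Gamma_s$ for each $s$. Take one of the supposed values of $n$ so large that, after translation, the state space contains a box holding all the points in (9) with $z\in\bigcup_s\Gamma_s$. Let $\ell$ be the test at $(o,2Rz_0)$ in directions $e_1,e_2$. Then $\ell(f)=\frac12$. Since $H_\ell<H$, there is a multimodular $g$ with $\ell(g)=0$ and $0\le g-f\le H$. Put

$$u^z(x)=(g-f)(x,2Rz),\qquad u_{G_s}=u^{z_s}.$$

Suppose that $x\in E$ has no ones, and let $X$ be a set of its zero coordinates. The function (9) is affine along $x+t1_X$ for $0\le t\le R$. If $X$ contains all the zeros, it is affine for $-R\le t\le R$. On these segments $u^z$ is convex, with values in $[0,H]$. Its increment from $t=0$ to $t=1$ is therefore at most $H/R$, and in the second case at least $-H/R$. This gives (b), with error $H/R$, for every $u^z$. Together with $\ell(g)=0$, it also gives (c) with that error.

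Next let $z\le z'$ be adjacent points of one $\Gamma_s$. Since $g$ is submodular, $u^z-u^{z'}$ is nondecreasing in $x$. Given $x\in E$, let $\underline x$ be obtained by turning its ones into zeros, and $\overline x$ by turning its zeros into ones. By the preceding paragraph, $u^z-u^{z'}$ increases by at most $2H/R$ from $\underline x$ to $\overline x$. Since $\underline x\le x\le x+e_i\le\overline x$, the increments $\delta_i$ of $u^z$ and $u^{z'}$ differ by at most $2H/R$. By connectedness, they agree throughout $\Gamma_s$ up to $O(1/R)$.

Finally, if $G_s\succeq G_t$, apply the submodularity of $g$ at a pair $z\in\Gamma_s$, $z+e_3\in\Gamma_t$. This gives (a) up to $O(1/R)$. Let $R\to\infty$. Q.E.D.

For distinct $i,j\in I$ and $Y\subseteq I\setminus\{i,j\}$, let $x$ equal $0$ at $i$ and $j$, $\infty$ on $Y$, and $-\infty$ elsewhere. By (b), we may define

$$\psi_{ij}(G,Y)=-\delta_i(G,x)=\delta_j(G,x+e_i)\in[0,H]. \tag{10}$$

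Define the *type* of $(G,Y)$ to be

$$(\xi,\eta,w)=\big(G(i|Y+j),\ \ G(j|Y+i),\ \ G(i|Y)-G(i|Y+j)\big).$$

**LEMMA 9.** If the types of $(G,Y)$ and $(G',Y')$ satisfy $\xi\le\xi'$, $\eta\ge\eta'$, and $w\le w'$, then $\psi_{ij}(G,Y)\le\psi_{ij}(G',Y')$.

*Proof:* Put

$$\Phi_{\xi,\eta,w}(X)=\xi\,1\{i\in X\}+\eta\,1\{j\in X\}+w\,1\{X\text{ meets }\{i,j\}\}.$$

First suppose that $Y=Y'$. The function

$$W(X)=\Phi_{\xi,\eta',w}(X)+C\,1\{X\not\subseteq Y+i+j\}\,|\{i,j\}\setminus X|-3C\,|X\setminus\{i,j\}|$$

is submodular for $C\ge0$. For $X\subseteq Y+i+j$, its increments in $i$ and $j$ are at most those of $G$ and $G'$ at $X\cup Y$, and hence at $X$. All its other increments tend to $-\infty$ with $C$. So $G\succeq W$ and $G'\succeq W$ for large $C$.

Moreover, $W(i|Y)=G(i|Y)$ and $W(j|Y+i)=G'(j|Y+i)$. Applying (a) to the two expressions in (10) gives

$$\psi_{ij}(G,Y)\le\psi_{ij}(W,Y)\le\psi_{ij}(G',Y).$$

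For general $Y$ and $Y'$, let $\Phi=\Phi_{\xi,\eta,w}$. By (a), the first expression in (10) for $\psi_{ij}(\Phi,Y)$ is nondecreasing in $Y$, and the second is nonincreasing. So it does not depend on $Y$. The case already proved now yields

$$\psi_{ij}(G,Y)\le\psi_{ij}(\Phi,Y)=\psi_{ij}(\Phi,Y')\le\psi_{ij}(G',Y').$$

Q.E.D.

*Proof of Theorem 7:* Since $|I|\ge6$, we can choose disjoint sets $A,B,\{k\}\subseteq I$ with $|A|=2$ and $|B|=3$. For $w>0$, define $G\in\mathcal G$ by

$$G(X)=w\,\#\{(i,j)\in A\times B:X\text{ meets }\{i,j,k\}\}+2w\,(|X\cap A|-|X\cap B|).$$

For $i\in A$ and $j\in B$, its increments are

$$\begin{aligned}G(i|X)&=2w+w\,|B\setminus X|\,1\{k\notin X\},\\ G(j|X)&=-2w+w\,|A\setminus X|\,1\{k\notin X\},\\ G(k|X)&=w\,|A\setminus X|\,|B\setminus X|.\end{aligned}$$

These formulas supply the equality required in each use of (a) below.

Hold all other coordinates at $-\infty$. Write $u(\cdot,\cdot,\cdot)$ for $u_G$ at a point that is constant on each of $A$, $B$, $\{k\}$. We estimate

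$$Z=u(0,0,0)-u(1,0,0)$$

from both sides.

*Lower bound.* Raising the coordinates in $A$ one at a time writes $Z$ as a sum of terms $-\delta_i$, $i\in A$. By (a), such a term does not increase when $k$ and the other member of $A$ are moved to $-\infty$. By (b), it then equals the sum of the increments $\delta_j$ obtained by raising the coordinates in $B$ one at a time, with $x_i=1$. By (a), each $\delta_j$ does not increase when the other members of $B$ are moved to $\infty$. Therefore

$$Z\ge\sum_{i\in A}\sum_{j\in B}\psi_{ij}(G,B-j). \tag{11}$$

*Upper bound.* By (b),

$$Z=[u(1,1,1)-u(1,0,1)]+[u(1,0,1)-u(1,0,0)].$$

The first bracket is a sum of increments $\delta_j$, $j\in B$. Moving every coordinate except $j$ and $k$ to $-\infty$ shows, by (a), that each is at most $\psi_{kj}(G,\emptyset)$.

By (a) and then (b), the second bracket is at most

$$u(1,-\infty,1)-u(1,-\infty,0)=u(0,-\infty,0)-u(1,-\infty,0).$$

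This is a sum of terms $-\delta_i$, $i\in A$. Moving the other member of $A$ to $\infty$ shows that each is at most $\psi_{ik}(G,A-i)$. Therefore

$$Z\le\sum_{i\in A}\psi_{ik}(G,A-i)+\sum_{j\in B}\psi_{kj}(G,\emptyset). \tag{12}$$

Let $\Theta_{ij}\in[0,H]$ be the supremum of $\psi_{ij}$ over all its arguments. Each term in (11) has type $(2w,-w,w)$. By Lemma 9, it tends to $\Theta_{ij}$ as $w\to\infty$. Combining (11) and (12), we obtain

$$\sum_{i\in A}\sum_{j\in B}\Theta_{ij}\le\sum_{i\in A}\Theta_{ik}+\sum_{j\in B}\Theta_{kj}.$$

Average this over all choices of $A$, $B$ and $k$. If $\bar\Theta$ is the mean of $\Theta_{ij}$ over ordered pairs of distinct indices, the result is $6\bar\Theta\le5\bar\Theta$. So every $\Theta_{ij}$ is zero. But (c) gives $\Theta_{12}+\Theta_{21}\ge1$, a contradiction. Q.E.D.
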